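\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\CQ}{\mathrm{CQLF}}
\newcommand{\rank}{\operatorname{rank}}

\title{\textbf{Gain Transfer of Stability Certificates in\\ Multi-Constraint Safety Filters for Linear Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear system with affine constraints, a safety filter based on control barrier functions is known to preserve global exponential stability if its active-set modes share a quadratic Lyapunov function. The modes depend on the barrier gain, so this test treats one gain at a time. This paper determines which other gains are certified. We assume a stabilizing nominal feedback, relative-degree-one constraints that hold strictly at the origin, feasibility of the filter on the safe set, and a common quadratic Lyapunov function at one gain $\beta$ for all constraint subsets with linearly independent input directions. The origin is then globally exponentially stable in the safe set at every gain $\alpha\ge\beta$. At lower gains, trajectories stay bounded and no other equilibrium appears, and exponential stability persists if there is one constraint or there are at most two states. This classification is exact: for every $0<\alpha<\beta$ we construct a system with three states and two constraints that satisfies the assumptions and has a nonconvergent safe trajectory. We also generalize the known test so that it admits unstable modes, and give a single linear matrix inequality that is sufficient for exponential stability at all feasible gains.
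\end{abstract}

\section{Introduction}

A safety filter based on control barrier functions (CBFs) replaces a nominal input by the nearest input for which every constraint function satisfies $\dot h_i\ge-\alpha h_i$ \cite{ames2017}. The gain $\alpha$ sets how early the filter intervenes. Any gain for which the underlying quadratic program (QP) is feasible keeps the state safe, but the gain also changes the closed-loop dynamics, and with them the prospects of reaching the desired equilibrium. We ask the following question for linear systems with affine constraints: once stability has been certified at one gain, what is guaranteed at the others?

Safety filters can create undesired equilibria, limit cycles, and unbounded motion \cite{mestres2025}. The equilibria do not depend on the gain \cite{chen2024}, but the global behavior does \cite{kiss2026}. For one affine constraint, a common quadratic Lyapunov function (CQLF) of the two modes gives global exponential stability (GES) at the gain for which it was computed \cite{mestres2026}. For a constraint of full relative degree, the existence of a CQLF is characterized by positive realness in \cite{lawan2026}. The closest result covering all gains is that of Kiss et al.\ \cite{kiss2026}, who prove GES for planar systems with one input and one minimum-phase constraint, and who observe numerically that minimum phase is not enough in dimension three.

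For several constraints, Mousavi, Mestres, and Ames \cite[Thm.~2]{mousavi2026} prove, using \cite{pavlov2007}, that the origin is GES if the linear independence constraint qualification (LICQ) holds and the modes that occur on the safe set have a CQLF. Their linear matrix inequalities (LMIs) concern a single gain, require one inequality per active set, and are infeasible whenever an unstable mode occurs. Other sufficient conditions come from Lur'e analysis of projection-based controllers \cite{davydov2024} and, for fully actuated plants, from projected dynamical systems \cite{pappalardo2002}. To our knowledge, the range of gains that a CQLF certifies has not been determined, even for one constraint.

We determine this range. We first generalize \cite[Thm.~2]{mousavi2026} by allowing the modes to be evaluated at an auxiliary matrix gain, which admits unstable modes and needs no LICQ (Thm.~\ref{thm:aux}). Next, suppose that a CQLF exists at a gain $\beta$ for all constraint subsets with independent input directions, whether or not they become active at that gain. Then GES holds at all higher feasible gains (Cor.~\ref{cor:up}), and divergence and undesired equilibria are excluded at all lower ones (Thm.~\ref{thm:bounded}). One stronger LMI gives GES at every feasible gain (Thm.~\ref{thm:all}), and the CQLF alone does so for parallel constraints and for planar systems (Cors.~\ref{cor:rankone} and~\ref{cor:planar}). Finally, with three states and two constraints, any prescribed reduction of the gain can destroy convergence (Thm.~\ref{thm:counter}). Thus, for $n$ states and $p$ constraints, such a CQLF guarantees GES at a feasible gain $\alpha$ exactly when $\alpha\ge\beta$, $p=1$, or $n\le2$ (Cor.~\ref{cor:exact}).

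\section{Problem Setup and Active-Set Structure}

\textbf{Notation.}
Let $[p]:=\{1,\dots,p\}$. The symbols $\ge$ and $>$ act entrywise on vectors and matrices, whereas $\succeq$ and $\succ$ refer to the semidefinite order. We write $\|z\|_P^2:=z^\top Pz$, and $[q',q]$ for the segment joining two vectors. For $\cI\subseteq[p]$, the vector $q_\cI$ collects the entries of $q$ indexed by $\cI$.

\subsection{Plant, Constraints, and Filter}

We adopt the model of \cite{mousavi2026}. The plant is $\dot x=Ax+Bu$, with $x\in\R^n$ and $u\in\R^m$. The nominal input is $-Kx$, and $A_0:=A-BK$ is Hurwitz. The safe set is
\[
\cC:=\{x:h(x)\ge0\},\qquad h(x):=C^\top x+d,
\]
where $C=[c_1\ \cdots\ c_p]$, $d>0$, and $c_i^\top B\ne0$ for all $i$. Given $G\succ0$ and a gain $\alpha>0$, the filter applies the minimizer of
\begin{equation}\label{eq:qp}
\min_u\ \tfrac12\|u+Kx\|_G^2\quad\text{s.t.}\quad C^\top(Ax+Bu)\ge-\alpha h(x).
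\end{equation}
We call $\alpha$ \emph{feasible} if \eqref{eq:qp} is feasible at every $x\in\cC$. Any gain above a feasible gain is feasible. LICQ is not assumed. GES always refers to the origin and is relative to $\cC$: there are $\kappa,\lambda>0$ with $\|x(t)\|\le\kappa e^{-\lambda t}\|x(0)\|$ for all $x(0)\in\cC$ and $t\ge0$.

\subsection{Piecewise-Linear Form of the Correction}

Define
\[
N:=BG^{-1}B^\top C,\qquad S:=C^\top N,
\]
and the nominal residual $q_\alpha(x):=C^\top A_0x+\alpha h(x)$. In terms of $v=u+Kx$, problem \eqref{eq:qp} minimizes $\|v\|_G$ subject to $q+C^\top Bv\ge0$, with $q=q_\alpha(x)$. Let $\cQ$ be the convex cone of all $q\in\R^p$ for which this problem is feasible, and let $g(q):=Bv$ at its minimizer. By the KKT conditions, $q\in\cQ$ if and only if some $\mu$ satisfies
\begin{equation}\label{eq:kkt}
\mu\ge0,\quad w:=q+S\mu\ge0,\quad \mu_iw_i=0\ \ \forall i\in[p],
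\end{equation}
and then $g(q)=N\mu$. In particular, $g(q)=0$ for $q\ge0$. The closed loop is
\begin{equation}\label{eq:cl}
\dot x=f_\alpha(x):=A_0x+g(q_\alpha(x)),
\end{equation}
and along it $w=C^\top\dot x+\alpha h(x)$.

Let $C_\cI$ and $N_\cI$ consist of the columns indexed by $\cI$. Denote by $\cJ_*$ the family of all $\cI$, including $\emptyset$, for which $B^\top C_\cI$ has independent columns. For $\cI\in\cJ_*$, put
\[
S_\cI:=C_\cI^\top N_\cI\succ0,\qquad \Pi_\cI:=N_\cI S_\cI^{-1},
\]
where terms containing $\Pi_\emptyset$ are zero. Let $\cK_\cI$ be the polyhedral cone of all $q$ for which \eqref{eq:kkt} holds with $\mu_\cI=-S_\cI^{-1}q_\cI$ and $\mu_i=0$ for $i\notin\cI$. On this cone, $g(q)=-\Pi_\cI q_\cI$; cf.\ \cite{bemporad2002}. A family $\cJ\subseteq\cJ_*$ \emph{covers} a set if that set lies in $\bigcup_{\cI\in\cJ}\cK_\cI$.

The next result is the line-segment argument of \cite{pavlov2007}, applied to residuals. Segments of residuals need not come from segments of states, and this freedom will let us compare different gains.

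\begin{proposition}\label{prop:segment}
The family $\cJ_*$ covers $\cQ$. If $\cJ\subseteq\cJ_*$ covers $[q',q]$, there are weights $\theta_\cI\ge0$ with sum one such that
\begin{equation}\label{eq:segment}
g(q)-g(q')=-\sum_{\cI\in\cJ}\theta_\cI\Pi_\cI(q-q')_\cI .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mu$ solve \eqref{eq:kkt}. By Carath\'eodory's theorem for cones, $B^\top C\mu=B^\top C\mu'$ for some $\mu'\ge0$ whose support $\cI$ belongs to $\cJ_*$ and is contained in that of $\mu$. Then $S\mu'=S\mu$ and $w_\cI=0$, so $q\in\cK_\cI$. For the second claim, each cone meets $[q',q]$ in a closed interval, possibly empty. Hence the segment splits into finitely many pieces, each lying in one cone of the family. Adding the increments of $g$ over these pieces gives \eqref{eq:segment}.
\end{proof}

It follows that $f_\alpha$ is Lipschitz on $\cC$ when $\alpha$ is feasible. Since $x+f_\alpha(x)/\alpha\in\cC$, solutions starting in $\cC$ are unique and remain in $\cC$ for all $t\ge0$. Near the origin, $f_\alpha(x)=A_0x$.

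\subsection{Modes at an Auxiliary Gain}

For $\Gamma\in\R^{p\times p}$, let $\Gamma_\cI$ consist of the rows indexed by $\cI$, and set
\[
A_\cI(\Gamma):=A_0-\Pi_\cI\big(C_\cI^\top A_0+\Gamma_\cI C^\top\big).
\]
When $\Gamma=\beta I$, we write
\[
A_\cI(\beta)=A_0-\Pi_\cI C_\cI^\top(A_0+\beta I).
\]
The matrices $A_\cI(\alpha)$ are the linear parts of the modes of \eqref{eq:cl}.

\begin{definition}
For $\beta>0$, condition $\CQ(\beta)$ holds if there are $P\succ0$ and $\epsilon>0$ with
\begin{equation}\label{eq:cqlf}
PA_\cI(\beta)+A_\cI(\beta)^\top P\preceq-\epsilon I,\qquad\forall\cI\in\cJ_*.
\end{equation}
\end{definition}

This condition does not involve $d$, and $\beta$ need not be feasible. It is the CQLF condition of \cite[Thm.~2]{mousavi2026} when every set in $\cJ_*$ occurs as an active set, as in Examples~3 and~4 of that paper. Otherwise it contains additional inequalities.

\section{Stability at Higher Gains}

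On $\cC$, a filter with a large gain can be read as a filter with a smaller gain and a nonnegative, state-dependent offset. This section uses that observation to choose the gain at which the modes are tested. The idea is akin to the auxiliary feedbacks used for saturated systems \cite{hu2001,gomes2005}. Here the region of validity is the safe set, which is already invariant.

\begin{theorem}\label{thm:aux}
Let $\alpha$ be feasible, let $\Gamma$ satisfy $\alpha I-\Gamma\ge0$ and $\Gamma d\ge0$ entrywise, and put
\[
e(x):=\Gamma d+(\alpha I-\Gamma)h(x).
\]
Let $\cJ\subseteq\cJ_*$ cover $[e(x),q_\alpha(x)]$ for all $x\in\cC$; the choice $\cJ=\cJ_*$ always does. If $P\succ0$ and $\epsilon>0$ satisfy
\begin{equation}\label{eq:aux}
PA_\cI(\Gamma)+A_\cI(\Gamma)^\top P\preceq-\epsilon I,\qquad\forall\cI\in\cJ,
\end{equation}
then $V(x):=x^\top Px$ obeys $\dot V\le-\epsilon\|x\|^2$ on $\cC$, and \eqref{eq:cl} is GES.
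\end{theorem}

\begin{proof}
For $x\in\cC$ we have $e(x)\ge0$, so $e(x)\in\cQ$ and $g(e(x))=0$. Since $\cQ$ is convex, $\cJ_*$ covers $[e(x),q_\alpha(x)]$. Moreover,
\[
q_\alpha(x)-e(x)=(C^\top A_0+\Gamma C^\top)x .
\]
Prop.~\ref{prop:segment} therefore gives $f_\alpha(x)=\sum_{\cI\in\cJ}\theta_\cI A_\cI(\Gamma)x$, with weights depending on $x$. By \eqref{eq:aux}, $2x^\top Pf_\alpha(x)\le-\epsilon\|x\|^2$, and GES follows.
\end{proof}

\begin{remark}
For $\Gamma=\alpha I$, the segment $[e(x),q_\alpha(x)]$ is the image of $[0,x]\subseteq\cC$ under $q_\alpha$. Under LICQ it is covered by the active sets that occur on $\cC$. This special case is exactly \cite[Thm.~2]{mousavi2026}. Example~\ref{ex:unstable} shows that the generalization is strict.
\end{remark}

\begin{corollary}\label{cor:up}
Under $\CQ(\beta)$, the closed loop is GES at every feasible $\alpha\ge\beta$, with the same Lyapunov function and decay rate. For a given $\alpha$, it suffices to impose \eqref{eq:cqlf} on a family that covers $q_\gamma(\cC)$ for all $\gamma\ge\alpha$.
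\end{corollary}

\begin{proof}
Apply Thm.~\ref{thm:aux} with $\Gamma=\beta I$. For the second claim, take $t\in(0,1]$, and set $\gamma:=\beta+(\alpha-\beta)/t\ge\alpha$ and $\tau:=t\gamma/\alpha\in(0,1]$. Then
\[
e(x)+t\big(q_\alpha(x)-e(x)\big)=\tfrac{\alpha}{\gamma}\,q_\gamma(\tau x),
\]
with $\tau x\in\cC$. The sets $\cK_\cI$ are closed cones, so the family covers the whole segment.
\end{proof}

\begin{remark}
Under $\CQ(\beta)$, the term $\alpha h(x)$ in \eqref{eq:qp} may be replaced by any $a(t,x)\ge\beta h(x)$ for which the QP is feasible. Taking $e=a(t,x)-\beta C^\top x\ge0$ in the proof of Thm.~\ref{thm:aux} gives $\dot V\le-\epsilon\|x\|^2$ along every solution in $\cC$. The gains may thus be nonlinear, time varying, and different across constraints, provided they stay at or above $\beta$.
\end{remark}

\section{Boundedness and Stability at Lower Gains}

For $\alpha<\beta$, the offset $e(x)$ can be negative, and the previous argument fails. We instead pass the trajectory through the system $(s+\alpha)/(s+\beta)$. This is a first-order multiplier of the type introduced by Zames and Falb \cite{zames1968}, chosen so that it turns the expression $\dot x+\alpha x$ into $\dot\xi+\beta\xi$.

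\subsection{A Dynamic Change of Gain}

Let $x(\cdot)$ solve \eqref{eq:cl} in $\cC$. Order $\cJ_*$ arbitrarily, and let $\mu(t)$ be the multiplier associated with the first cone containing $q_\alpha(x(t))$. Then $\mu$ is measurable and locally bounded, and $\dot x=A_0x+N\mu$.

\begin{proposition}\label{prop:change}
Let $k:=\beta-\alpha>0$ and let $A_0+\beta I$ be invertible. Define $\eta$ by $\dot\eta=-\beta\eta+\mu$, $\eta(0)=0$, and set
\begin{gather*}
z:=(A_0+\beta I)^{-1}(x-N\eta),\\
\xi:=x-kz,\qquad \nu:=\mu-k\eta .
\end{gather*}
Then $\eta\ge0$, the vectors $z(0)$ and $\xi(0)$ are linear in $x(0)$, and almost everywhere
\begin{align}
\dot\xi&=A_0\xi+N\nu, & w&=C^\top(\dot\xi+\beta\xi)+\alpha d,\label{eq:xi}\\
\dot z&=-\alpha z+\xi, & \dot\eta&=-\alpha\eta+\nu.\label{eq:z}
\end{align}
\end{proposition}

\begin{proof}
The first two claims follow from $\mu\ge0$ and $\eta(0)=0$. Differentiating the definition of $z$ gives
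\[
(A_0+\beta I)\dot z=A_0x+\beta N\eta=(A_0+\beta I)(x-\beta z).
\]
Hence $\dot z=x-\beta z=A_0z+N\eta$. The last expression yields $\dot\xi=A_0\xi+N\nu$. The middle one yields $\dot\xi+\beta\xi=\dot x+\alpha x$, and therefore the formula for $w$. Substituting $x=\xi+kz$ and $\mu=\nu+k\eta$ gives \eqref{eq:z}.
\end{proof}

\subsection{Exclusion of Divergence}

The divergence test in \cite[Prop.~3]{mousavi2026} concerns a fixed active set. The next theorem excludes divergence of any kind, including divergence through switching, at every gain below the certified one.

\begin{theorem}\label{thm:bounded}
Suppose $\CQ(\beta)$ holds. There is $R>0$ with the following property. For each feasible $\alpha<\beta$, the origin is the only equilibrium in $\cC$, and there are $\kappa\ge1$ and $\lambda>0$ such that
\begin{equation}\label{eq:bound}
\|x(t)\|\le\kappa e^{-\lambda t}\|x(0)\|+R
\end{equation}
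for all $x(0)\in\cC$ and $t\ge0$.
\end{theorem}

\begin{proof}
Condition $\CQ(\beta)$ is open in $\beta$. After a small increase of $\beta$, we may assume that $A_0+\beta I$ is invertible and use Prop.~\ref{prop:change}.

At each time, put $q':=-kS\eta$. The multiplier $k\eta\ge0$ solves \eqref{eq:kkt} for $q'$ with zero slack, so $q'\in\cQ$ and $g(q')=kN\eta$. Thus $N\nu=g(q_\alpha(x))-g(q')$. By \eqref{eq:xi},
\[
q_\alpha(x)-q'=w-S\nu=C^\top(A_0+\beta I)\xi+\alpha d .
\]
Prop.~\ref{prop:segment} now gives
\[
\dot\xi=\sum_{\cI\in\cJ_*}\theta_\cI\big(A_\cI(\beta)\xi-\alpha\Pi_\cI d_\cI\big).
\]
Let $\lambda_0:=\epsilon/(2\lambda_{\max}(P))$ and $D:=\max_\cI\|\Pi_\cI d_\cI\|_P$. Then $\xi^\top P\dot\xi\le-\lambda_0\|\xi\|_P^2+\alpha D\|\xi\|_P$, whence
\[
\|\xi(t)\|_P\le e^{-\lambda_0t}\|\xi(0)\|_P+\alpha D/\lambda_0 .
\]
Fix $0<\lambda<\min\{\alpha,\lambda_0\}$. By \eqref{eq:z}, $\|z(t)\|_P$ is at most $D/\lambda_0$ plus a constant multiple of $e^{-\lambda t}\|x(0)\|$. Since $x=\xi+kz$, the same holds for $\|x(t)\|_P$ with $\beta D/\lambda_0$ in place of $D/\lambda_0$. This constant is independent of $\alpha$, which proves \eqref{eq:bound}.

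For the equilibria we use their independence of the gain; cf.\ \cite{chen2024}. If $f_\alpha(x)=0$, then $w=\alpha h(x)$. The same $\mu$ solves \eqref{eq:kkt} for $q_\beta(x)$, with slack $\beta h(x)$, so $A_0x+g(q_\beta(x))=0$. Prop.~\ref{prop:segment} on $[\beta d,q_\beta(x)]$ gives $\sum_\cI\theta_\cI A_\cI(\beta)x=0$, and \eqref{eq:cqlf} forces $x=0$.
\end{proof}

\subsection{Exponential Stability at Every Gain}

The constant $R$ comes from the term $\alpha d$ in \eqref{eq:xi}. When the CQLF is certified by a diagonal multiplier, this term can be absorbed by a storage function that is linear in $\eta$.

\begin{theorem}\label{thm:all}
Let $\beta>0$ with $A_0+\beta I$ invertible. Suppose that $P\succ0$, $\epsilon>0$, and a diagonal $\Lambda\succeq0$ satisfy
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
PA_0+A_0^\top P+\epsilon I & PN-(A_0+\beta I)^\top C\Lambda\\
\star & -\Lambda S-S\Lambda
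\end{bmatrix}\preceq0 .
\end{equation}
Then \eqref{eq:cl} is GES for every $d>0$ and every feasible $\alpha>0$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:lmi} states that, for all $\xi$ and $\nu$,
\begin{equation}\label{eq:diss}
2\xi^\top P\dot\xi\le-\epsilon\|\xi\|^2+2\nu^\top\Lambda C^\top(\dot\xi+\beta\xi),
\end{equation}
where $\dot\xi$ stands for $A_0\xi+N\nu$. The mode $\dot\xi=A_\cI(\beta)\xi$ has $\nu_i=0$ for $i\notin\cI$ and $c_i^\top(\dot\xi+\beta\xi)=0$ for $i\in\cI$, so the last term vanishes on it. Hence $\CQ(\beta)$ holds, and Cor.~\ref{cor:up} settles $\alpha\ge\beta$.

For $\alpha<\beta$, use the variables of Prop.~\ref{prop:change} and define
\[
W:=\xi^\top P\xi+2\alpha\,d^\top\Lambda\eta .
\]
Both terms are nonnegative. From \eqref{eq:xi}, \eqref{eq:z}, \eqref{eq:diss}, and $\mu^\top\Lambda w=0$, we get almost everywhere
\begin{align*}
\dot W&\le-\epsilon\|\xi\|^2+2\nu^\top\Lambda(w-\alpha d)+2\alpha d^\top\Lambda(\nu-\alpha\eta)\\
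&=-\epsilon\|\xi\|^2-2k\,\eta^\top\Lambda w-2\alpha^2d^\top\Lambda\eta\\
&\le-\min\{\epsilon/\lambda_{\max}(P),\alpha\}\,W .
\end{align*}
Since $W(0)=\|\xi(0)\|_P^2$, the norm of $\xi(t)$ is at most $\|x(0)\|$ times a decaying exponential that does not depend on $x(0)$. By \eqref{eq:z}, the same is true of $z$, and hence of $x=\xi+kz$.
\end{proof}

For fixed $\beta$, condition \eqref{eq:lmi} is one LMI of order $n+p$ and involves no enumeration of active sets. If the constraint normals are parallel, it loses nothing relative to the CQLF test.

\begin{corollary}\label{cor:rankone}
If $\rank C=1$ and $\CQ(\beta)$ holds for some $\beta>0$, then \eqref{eq:cl} is GES at every feasible gain.
\end{corollary}

\begin{proof}
As before, we may assume that $A_0+\beta I$ is invertible. Write $C=cr^\top$ with $r\in\R^p$, and put $b:=BG^{-1}B^\top c$, $s:=c^\top b>0$, and $\ell^\top:=c^\top(A_0+\beta I)\ne0$. The matrices in \eqref{eq:cqlf} are $A_0$ and $A_0-b\ell^\top/s$. Consider the quadratic forms
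\begin{align*}
F(\xi,y)&:=2\xi^\top P(A_0\xi+by)+\epsilon\|\xi\|^2,\\
H(\xi,y)&:=2y(\ell^\top\xi+sy).
\end{align*}
If $H\le0$, then $y=-\theta\ell^\top\xi/s$ for some $\theta\in[0,1]$, so $F\le0$ by \eqref{eq:cqlf}. Also, $H$ takes negative values because $\ell\ne0$. Under these two conditions the S-lemma \cite{polik2007} provides $\lambda\ge0$ with $F\le\lambda H$ everywhere. Setting $y=r^\top\nu$ gives \eqref{eq:diss} with $\Lambda=\lambda I$, so Thm.~\ref{thm:all} applies.
\end{proof}

For $p=1$, every gain is feasible. For relative degree one, the single-constraint test of \cite{mestres2026} therefore needs to succeed at just one gain to certify all of them, in any dimension.

\begin{corollary}\label{cor:planar}
If $n=2$ and $\CQ(\beta)$ holds for some $\beta>0$, then \eqref{eq:cl} is GES at every feasible gain.
\end{corollary}

\begin{proof}
By Cor.~\ref{cor:up}, assume $\alpha<\beta$. As in \cite{mousavi2026}, $C_\cI^\top A_\cI(\alpha)=-\alpha C_\cI^\top$. On the invariant subspace $\ker C_\cI^\top$, the matrix $A_\cI(\alpha)$ agrees with the Hurwitz matrix $A_\cI(\beta)$. Hence $A_\cI(\alpha)$ is Hurwitz, and the Lipschitz field $f_\alpha$ has negative divergence almost everywhere in $\cC$. Since $\cC$ is convex, Green's formula excludes periodic orbits in it. By Thm.~\ref{thm:bounded} and the Poincar\'e--Bendixson theorem, applied to a Lipschitz extension of $f_\alpha$, every trajectory in $\cC$ accumulates at the origin. It then converges to the origin by local exponential stability.

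Attraction is uniform on the compact set $\mathcal D:=\{x\in\cC:\|x\|\le R+1\}$. Together with local exponential stability, this gives $\|x(t)\|\le\kappa'e^{-\lambda't}\|x(0)\|$ for $x(0)\in\mathcal D$, with some $\kappa'\ge1$ and $0<\lambda'\le\lambda$. For $x(0)\in\cC\setminus\mathcal D$, let $T:=\lambda^{-1}\log(\kappa\|x(0)\|)$. By \eqref{eq:bound}, $x(T)\in\mathcal D$ and $\|x(t)\|\le(1+R)\kappa e^{-\lambda t}\|x(0)\|$ for $t\le T$. For $t\ge T$,
\[
\|x(t)\|\le\kappa'(1+R)e^{-\lambda'(t-T)}\le\kappa'(1+R)\kappa e^{-\lambda't}\|x(0)\|.\qedhere
\]
\end{proof}

\section{Sharpness of the Gain Range}

We now show that the restrictions in Cors.~\ref{cor:up}--\ref{cor:planar} cannot be removed. In the system below, the second constraint is never active at gain $\beta$. At gain $\alpha$, it is triggered by the aftereffect of the first constraint, at a phase where its correction feeds a lightly damped oscillator.

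\begin{theorem}\label{thm:counter}
For every $0<\alpha<\beta$ there is a system with $n=3$ and $m=p=2$ such that:
\begin{enumerate}
\item $C^\top B$ is invertible, so \eqref{eq:qp} is feasible and satisfies LICQ at every state and gain;
\item $\CQ(\beta)$ holds;
\item at gain $\alpha$, some trajectory in $\cC$ does not converge.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The system.}
Let $k:=\beta-\alpha$. For small $\delta>0$, put $b_1:=\beta-\delta^2$, $b:=(b_1,1)^\top$, and $s:=1-\delta b_1\in(0,1)$. With state $x=(y,\zeta)\in\R\times\R^2$ and $K=0$, consider
\begin{gather*}
\dot y=-\beta y+u_1+u_2,\qquad
\dot\zeta=(J-\delta^2I)\zeta-\delta b\,u_2,\\
h_1=y+\zeta_1+a_1/\alpha,\qquad h_2=y+a_2/\alpha,\\
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
G=\begin{bmatrix}1&s\\s&s\end{bmatrix}\succ0 .
\end{gather*}
The constants $a_1,a_2>0$ are chosen in Step 4, independently of $\delta$. The matrix $A_0$ is Hurwitz, and $C^\top B$ has rows $(1,s)$ and $(1,1)$, which proves 1). Since $G=B^\top C\,\mathrm{diag}(1,s)$, the multiplier is $\mu=(u_1,su_2)$. Thus \eqref{eq:kkt} becomes $u\ge0$, $w\ge0$, $u_iw_i=0$. We will use the identity
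\begin{equation}\label{eq:energy}
\tfrac{d}{dt}\|\zeta\|^2=-2\delta^2\|\zeta\|^2-2\delta\,u_2\,b^\top\zeta .
\end{equation}

\emph{Step 2: A CQLF at gain $\beta$.}
The mode $A_\cI(\beta)$ sets $u_i=0$ for $i\notin\cI$ and annihilates the entries indexed by $\cI$ of
\[
C^\top(\dot x+\beta x)=(u_1+su_2+b^\top\zeta,\ u_1+u_2).
\]
This gives $u=0$ for $\emptyset$ and $\{2\}$, $u=(-b^\top\zeta,0)$ for $\{1\}$, and $u_2=-u_1=b^\top\zeta/(\delta b_1)$ for $\{1,2\}$. In all four modes, $u_2b^\top\zeta\ge0$ and $|u_1+u_2|\le\|b\|\|\zeta\|$. Therefore
\[
\tfrac{d}{dt}\|\zeta\|^2\le-2\delta^2\|\zeta\|^2,\quad
\tfrac{d}{dt}y^2\le-\beta y^2+\tfrac{\|b\|^2}{\beta}\|\zeta\|^2,
\]
and $\|\zeta\|^2+\beta\delta^2y^2/\|b\|^2$ is a strict CQLF. This proves 2).

\emph{Step 3: The filter at gain $\alpha$.}
Let $v:=u_1+u_2-ky$ and $\ell:=(\alpha-\delta^2)\zeta_1+\zeta_2$. Then $\dot y=-\alpha y+v$ and
\[
w_1=v+\ell+a_1-\delta b_1u_2,\qquad w_2=v+a_2 .
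\]
Put $\psi:=\max\{-ky,-\ell-a_1\}$. If $\psi\ge-a_2$, the KKT conditions are solved by $u=(\psi+ky,0)$. Otherwise they are solved by
\[
u_2=\min\Big\{ky-a_2,\ \frac{\ell+a_1-a_2}{\delta b_1}\Big\}
\]
and $u_1=ky-a_2-u_2$. Hence $v=\max\{\psi,-a_2\}$ and, because $\delta b_1<1$,
\begin{equation}\label{eq:u2}
\begin{cases}
u_2=0,&\psi\ge-a_2,\\
-\psi-a_2\le u_2\le ky,&\psi<-a_2 .
\end{cases}
\end{equation}
Let $\psi^\circ$ and $b^\circ$ denote $\psi$ and $b$ at $\delta=0$. By \eqref{eq:u2}, the closed-loop field differs by $O(\delta)\|x\|$, uniformly on $\R^3$, from that of
\begin{equation}\label{eq:limit}
\dot y=-\alpha y+\max\{\psi^\circ,-a_2\},\qquad\dot\zeta=J\zeta .
\end{equation}
The field in \eqref{eq:limit} is globally Lipschitz and vanishes at the origin. Its first component has slope at most $-\alpha$ in $y$, so two solutions with the same $\zeta(0)$ approach each other at rate $\alpha$.

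\emph{Step 4: A periodic orbit of \eqref{eq:limit}.}
Take the solution of $\dot\zeta=J\zeta$ with
\[
\zeta_1(t)=-\frac{\alpha\cos t+\sin t}{1+\alpha^2},\qquad\zeta_2=\dot\zeta_1 .
\]
It has constant norm $r:=(1+\alpha^2)^{-1/2}$ and satisfies $\alpha\zeta_1+\zeta_2=-\cos t$. Since $b^{\circ\top}\zeta=-\cos t+k\zeta_1$, the open periodic set $U:=\{t:b^{\circ\top}\zeta(t)<0\}$ contains $0$. Choose $\rho\in(0,1)$ so small that $\cos t\ge1-\rho\beta/\alpha$ implies $t\in U$, and set $a_1:=1-\rho$.

For $a\in(0,\infty]$, the equation
\[
\dot y=-\alpha y+\max\{-ky,\ \cos t-a_1,\ -a\}
\]
is contracting and has a unique $2\pi$-periodic solution $y_a$. For finite $a,a'$, comparison gives $|y_a-y_{a'}|\le|a-a'|/\alpha$. Because $\dot y_a+\beta y_a\ge0$, the function $y_a$ is either positive or identically zero, and the equation at $t=0$ excludes the latter. The maximum is then at most $\rho$, so $0<y_a\le\rho/\alpha$.

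Define $\phi_a(t):=\max\{-ky_a(t),\cos t-a_1\}$ and $a^*:=-\min_t\phi_\infty(t)$. We have $a^*>0$, since $\phi_\infty(\pi)<0$. If $\cos t-a_1<-ky_\infty(t)$, then near $t$ we have $\dot y_\infty=-\beta y_\infty<0$, and $\phi_\infty=-ky_\infty$ is strictly increasing. Every minimizer $t$ of $\phi_\infty$ therefore satisfies
\[
\cos t\ge a_1-ky_\infty(t)\ge1-\rho\beta/\alpha,
\]
and so lies in $U$. By uniqueness, $y_{a^*}=y_\infty$. Thus $\phi_{a^*}>-a^*$ on the complement of $U$, which is compact modulo $2\pi$. Fix $a_2\in(0,a^*)$ so close to $a^*$ that $\phi_{a_2}>-a_2$ on this complement. We also have $\phi_{a_2}<-a_2$ at some time: otherwise $y_{a_2}=y_\infty$ by uniqueness, contradicting $\min\phi_\infty=-a^*<-a_2$.

Consequently, $(y_{a_2}(t),\zeta(t))$ traces a periodic orbit $\mathcal O$ of \eqref{eq:limit} such that:
\begin{enumerate}
\item[(a)] at every point of $\mathcal O$, $\psi^\circ>-a_2$ or $b^{\circ\top}\zeta<0$;
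\item[(b)] at some point of $\mathcal O$, $\psi^\circ<-a_2$ and $b^{\circ\top}\zeta<0$.
\end{enumerate}
Along $\mathcal O$, the function $h$ is periodic and satisfies $\dot h+\alpha h\ge0$. Hence $\mathcal O\subseteq\cC$.

\emph{Step 5: A trapping set.}
Let $\Phi_\delta$ and $\Phi_0$ be the time-$2\pi$ maps of the closed loop and of \eqref{eq:limit}. The map $\Phi_0$ is Lipschitz, fixes $\zeta$, and contracts $y$ by the factor $e^{-2\pi\alpha}$. Its fixed points thus form the graph $y=Y(\zeta)$ of a Lipschitz function with $Y(0)=0$, and $\mathcal O$ is the part of this graph over $\|\zeta\|=r$. For $\sigma\in(0,1]$, define
\[
\mathcal T:=\{(y,\zeta):\|\zeta\|\ge r,\ |y-Y(\zeta)|\le\sigma\|\zeta\|\}.
\]
We claim that $\Phi_\delta(\mathcal T)\subseteq\mathcal T$ if first $\sigma$ and then $\delta$ are small enough. All implied constants below are independent of $\sigma$, $\delta$, and the initial point.

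Let $x\in\mathcal T$ and $(y^+,\zeta^+):=\Phi_\delta(x)$. We have $\|x\|=O(\|\zeta\|)$, so Step 3 and Gronwall's inequality give $\|\Phi_\delta(x)-\Phi_0(x)\|=O(\delta)\|\zeta\|$. It follows that
\begin{align*}
\|\zeta^+\|&\ge(1-O(\delta))\|\zeta\|,\\
|y^+-Y(\zeta^+)|&\le(e^{-2\pi\alpha}\sigma+O(\delta))\|\zeta\|.
\end{align*}
For fixed $\sigma$ and small $\delta$, the second inequality defining $\mathcal T$ is therefore preserved. So is the first, if $\|\zeta\|\ge r+\sigma$.

If instead $r\le\|\zeta\|\le r+\sigma$, the trajectory stays within $O(\sigma+\delta)$ of a solution of \eqref{eq:limit} on $\mathcal O$ during $[0,2\pi]$. For small $\sigma$ and $\delta$, property (a), compactness of $\mathcal O$, and \eqref{eq:u2} give $u_2b^\top\zeta\le0$ throughout this interval. Property (b) and \eqref{eq:u2} give $u_2b^\top\zeta\le-c$ on a set of times of measure at least $c$, where $c>0$ is independent of $\sigma$, $\delta$, and $x$. Integrating \eqref{eq:energy}, we obtain
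\[
\|\zeta^+\|^2-\|\zeta\|^2\ge2\delta c^2-O(\delta^2)>0 .
\]
This proves the claim.

A closed-loop trajectory starting on $\mathcal O\subseteq\mathcal T\cap\cC$ thus satisfies $\|\zeta(2\pi j)\|\ge r$ for all integers $j\ge0$. By Thm.~\ref{thm:bounded}, the origin is the only equilibrium in $\cC$, so this trajectory has no limit.
\end{proof}

\begin{corollary}\label{cor:exact}
Fix $n,p\ge1$ and $\alpha,\beta>0$. The following are equivalent:
\begin{enumerate}
\item every system with $n$ states and $p$ constraints for which $\CQ(\beta)$ holds and $\alpha$ is feasible is GES at gain $\alpha$;
\item $\alpha\ge\beta$, or $p=1$, or $n\le2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Cors.~\ref{cor:up}--\ref{cor:planar} show that 2) implies 1); note that $n=1$ forces $\rank C=1$. If 2) fails, take the system of Thm.~\ref{thm:counter}. Append $n-3$ decoupled states $\dot x_j=-x_j$ and the constraints $h_2+j\ge0$, $j=1,\dots,p-2$. The new constraints are never active and have the same normal as $h_2$, so they create no new mode matrices. Thus $\CQ(\beta)$, feasibility, and the nonconvergent trajectory are retained.
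\end{proof}

\section{Examples and Discussion}

We revisit three systems from the literature. The first has an unstable mode.

\begin{example}\label{ex:unstable}
In \cite[Ex.~1]{mousavi2026}, $A=\mathrm{diag}(-1,-2)$, $B=K^\top=(1,1)^\top$, and $G=1$, with $h_1=x_2+1$ and $h_2=x_1-\frac32x_2+1$. At $\alpha=1$, the CBF inequalities read $x_2-1\le u\le3x_2+2$, so this gain is feasible. The mode $\{2\}$ occurs and has the eigenvalue $1$, so none of the LMIs of \cite{mousavi2026} is feasible. We have $\cJ_*=\{\emptyset,\{1\},\{2\}\}$, and the choice
\[
\Gamma=\begin{bmatrix}1&0\\-1&1\end{bmatrix}
\]
meets the conditions of Thm.~\ref{thm:aux} for all $\alpha\ge1$. For $i=1,2$,
\[
A_\emptyset(\Gamma)=\begin{bmatrix}-2&-1\\-1&-3\end{bmatrix},\quad
A_{\{i\}}(\Gamma)=\begin{bmatrix}-1&1\\0&-1\end{bmatrix}.
\]
Hence \eqref{eq:aux} holds with $P=I$ and $\epsilon=1$, and $\|x(t)\|\le e^{-t/2}\|x(0)\|$ in $\cC$ for every $\alpha\ge1$.
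\end{example}

In the second system, the certificate is transferred to a lower gain.

\begin{example}
In \cite[Ex.~4]{mousavi2026}, $K=0$, $B=G=I_2$, and $A=-I+2J$, with $J$ as in Thm.~\ref{thm:counter}. For the constraints $x_i\ge-1$ and $\alpha=1$, that paper shows that no strict CQLF exists and proves asymptotic stability. Take any $C$, and let $\beta=3$, $P=I$, $\Lambda=\frac12I$, and $\epsilon=1$. The quadratic form of \eqref{eq:lmi} at $(\xi,\nu)$ is $-\|C\nu+J\xi\|^2$. Every gain is feasible, since $u=-Ax$ satisfies the constraints on $\cC$. Thm.~\ref{thm:all} gives GES for every $\alpha>0$ and every polyhedral safe set with the origin in its interior.
\end{example}

The third shows how the known planar all-gain result follows from one well-chosen gain.

\begin{example}
In the single-constraint normal form of \cite{kiss2026}, with damping ratio $\varsigma>0$ and zero at $-z_0<0$,
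\[
A_0=\begin{bmatrix}0&1\\-1&-2\varsigma\end{bmatrix},\quad
A_{\{1\}}(\beta)=\begin{bmatrix}0&1\\-z_0\beta&-z_0-\beta\end{bmatrix}.
\]
At $\beta=1/z_0$, both modes are damped oscillators with unit stiffness, and $\|x\|^2+2\theta x_1x_2$ is a strict CQLF for small $\theta>0$. Cor.~\ref{cor:rankone} then recovers the GES statement of \cite[Thm.~1]{kiss2026}.
\end{example}

\section{Conclusions}

For linear systems with affine relative-degree-one constraints, we determined the feasible gains certified by a CQLF over all constraint subsets with independent input directions. Higher gains inherit exponential stability. Lower gains inherit boundedness and uniqueness of the equilibrium, and are guaranteed to inherit exponential stability exactly in the cases $p=1$ and $n\le2$. We also obtained a test that admits unstable modes and a single LMI that suffices for all feasible gains. For several constraints, our transfer results use index sets that may be inactive at the certified gain. Whether the sets active at that gain alone certify all higher gains is left open, as is the extension to higher relative degree.

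\end{document}
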